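# Three Product Distributions Separate Positive from Monotone Decomposable Circuits over Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative constants can make decomposable arithmetic circuits (AC) exponentially smaller. We ask how few components a signed mixture of product distributions needs in order to show this effect. A non-negative mixture with two components always has a monotone AC of linear size. We prove that three components already give an exponential gap. On $n$ variables with domains of size $O(n^2)$, there is a strictly positive three-component mixture whose decomposable monotone AC all have size $2^{\Omega(n)}$. On $0/1$-variables we obtain the bound $2^{\Omega(\sqrt n/\log^2 n)}$ for *structured* decomposable monotone AC; the unstructured $0/1$ case remains open. Both bounds are unconditional and also hold for multiplicative approximation. All value matrices of our functions have rank at most three.

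## 1 Introduction

Arithmetic circuits (AC) represent probability distributions by sums and products. Most AC used in practice are *monotone*, meaning that their constants are non-negative. *Positive* AC may use negative constants as long as their output is non-negative. The simplest positive AC are signed mixtures of fully factorized distributions.

De Colnet and Mengel (2021) compared the two kinds of circuits under the usual structural restrictions. They showed that negative constants are useless in deterministic decomposable AC, and asked for which classes without determinism they help (their Open Question 2). They also bounded the size of structured AC from below by the rank of value matrices.

Negative constants are now known to help. Loconte et al. (2024) proved this against structured monotone circuits. Cavalar et al. (2025), improving on Valiant (1980) and on Chattopadhyay, Datta and Mukhopadhyay (2021), gave a sum of quadratically many products with monotone complexity $2^{\Omega(n)}$. Gonçalves and Zuidberg Dos Martires (2026) transferred this bound to probabilistic circuits. Arenas et al. (2026) obtained the same gap by subtracting a d-DNNF from 1. In these examples the number of products, or the rank of the value matrices, grows with $n$.

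Less is known at constant rank. Glasser et al. (2019) exhibit tensor trains of constant rank and unbounded non-negative rank. Generic polygons give $N\times N$ matrices of rank three and non-negative rank $\Omega(\sqrt N)$ (Fiorini, Rothvoß and Tiwary 2012), but these have about $N$ independent parameters and so yield no superpolynomial gap.

In this paper we find the exact number of components at which the gap appears. With two components, subtraction can be removed at linear cost. With three, removing it can cost $2^{\Omega(n)}$ for decomposable AC on variables with polynomial-size domains, and $2^{\Omega(\sqrt n/\log^2 n)}$ for structured decomposable AC on $0/1$-variables. Our functions have full support, so lower bounds for Boolean circuits say nothing about them. The rank technique cannot give a bound above three for them.

Three products can imitate a function $\ell^2-\ell'$, where $\ell$ and $\ell'$ are sums of univariate functions. Such a function can enforce linear equations by being huge wherever they fail. We design equations that force $\ell^2-\ell'=2G^2+1$ for a hidden number $G$. They certify positivity, but the five parties who hold the certificate cannot estimate $G$ without long communication. We then make this hardness independent of how the circuit partitions its variables.

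We borrow several ideas. The two-party estimate is in the spirit of Hatami, Hosseini and Lovett (2020). The certificate uses randomization as in Kilian (1988) and Dziembowski and Faust (2012), and its analysis uses densification as in Conlon, Fox and Zhao (2015). Section 5 combines the secret sharing of Asmuth and Bloom (1983), the generalized inner product of Babai, Nisan and Szegedy (1992), and a dense model argument (Reingold et al. 2008; Gowers 2010). Section 6 follows the practice of making a lower bound independent of the partition with selector variables (Lam and Ruzzo 1992).

## 2 Preliminaries

### 2.1 Classes of AC

Variables have finite domains. The inputs of an AC are real constants and indicators $[x=a]$; for $0/1$-variables the indicators are the literals. Internal nodes are binary sums and products. The size $|C|$ is the number of nodes, and $\mathit{var}(g)$ is the set of variables below the node $g$.

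An AC is *decomposable* if the successors of each product node have disjoint variable sets, and *smooth* if the successors of each sum node have equal variable sets. A *v-tree* is a binary tree whose leaves are the variables. A smooth decomposable AC is *structured* if, for some v-tree, every non-empty $\mathit{var}(g)$ is the set of leaves below a v-tree node. This includes the structured AC of de Colnet and Mengel.

The standard smoothing procedure has polynomial cost, so we assume that decomposable AC are smooth and mention all variables. We say that $C$ *$K$-approximates* $F$ if $F/K\le C\le KF$ on all assignments.

### 2.2 Mixtures and Rectangles

A *product function* has the form $\prod_i h_i(x_i)$, and an *additive function* has the form $\sum_i h_i(x_i)$. A *$k$-mixture* is a sum of $k$ product functions with arbitrary signs. It has a structured AC whose size is linear in $k$ times the sum of the domain sizes.

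The *value matrix* of $F$ for a partition $(X,Y)$ lists the values of $F$, with rows indexed by assignments to $X$ and columns by assignments to $Y$. All value matrices of a $k$-mixture have rank at most $k$.

A *rectangle* for a partition $X_1,\dots,X_t$ is a Cartesian product of sets of assignments to the $X_i$. We use the following version of a standard decomposition, proved in the appendix.

**Lemma 1.** *For every $\varepsilon>0$ there is a $t$ with the following property. Give the variables non-negative weights of sum 1, each at most $\varepsilon/2$. Then every smooth decomposable monotone AC $C$ is a sum of at most $|C|^t$ summands, each a product of $t$ non-negative functions over a partition into parts of weight at most $\varepsilon$. If $C$ is structured, all summands use the same partition.*

Throughout, $m$ is a large integer and $T=2^m$. We write $[k]=\{1,\dots,k\}$ and $e(\xi)=e^{2\pi i\xi}$, and $\|\xi\|$ is the distance from $\xi$ to the nearest integer. Summing a geometric series gives
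$$\big|\mathbb E_{b\in[L]}\,e(\xi b)\big|\le \frac1{2L\|\xi\|}.\tag{1}$$

## 3 Two Products versus Three

We start with the upper bound. It rests on the fact that non-negative matrices of rank two have non-negative rank two (Cohen and Rothblum 1993).

**Proposition 1.** *Let $F\ge0$, and suppose that for some variable order the value matrices of all prefix–suffix partitions have rank at most two. Then $F$ has a structured monotone AC of size linear in the sum of the domain sizes. In particular, this holds for every non-negative 2-mixture.*

*Proof.* Let $\mathcal L_i$ be the span of the functions obtained from $F$ by fixing $x_1,\dots,x_{i-1}$. It has dimension at most two, so its non-negative members form a cone with at most two generators. Write each generator as $f=\sum_a[x_i=a]\cdot f|_{x_i=a}$. Each $f|_{x_i=a}$ is a non-negative member of $\mathcal L_{i+1}$, hence a non-negative combination of the generators at level $i+1$. Building the circuit level by level gives the claim. ∎

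Our main results show that two cannot be replaced by three. In both, $F=F_1+F_2-F_3$ is strictly positive, and the $F_i$ are strictly positive product functions with rational entries of polynomial bit length.

**Theorem 1.** *There is a $c>0$ such that, for infinitely many $n$, there is such an $F$ on $n$ variables with domains of size $O(n^2)$ for which every decomposable monotone AC that $2^{cn}$-approximates $F$ has size at least $2^{cn}$.*

**Theorem 2.** *There is a $c>0$ such that, for infinitely many $n$, there is such an $F$ on $n$ variables with domain $\{0,1\}$ for which every structured monotone AC that $K$-approximates $F$ has size at least $K$, where $K=2^{c\sqrt n/\log^2 n}$.*

Theorem 1 can also be read algebraically. A monotone circuit for a set-multilinear polynomial is smooth and decomposable once zero nodes are removed. So there is a set-multilinear depth-three formula of top fan-in three, with degree $n$ and $O(n^3)$ indeterminates, whose polynomial has positive coefficients and monotone complexity $2^{\Omega(n)}$.

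Sections 4 to 6 contain the proofs. We first give two tools that they share.

### 3.1 From Equations to Mixtures

An *additive equation* is an equation $f=0$ with $f$ additive and integer-valued.

**Lemma 2.** *Let $\ell,\ell'$ be additive functions with rational entries.*

*(a) If $\ell^2-\ell'\ge1$ on all solutions of additive equations $f_1=\dots=f_k=0$, then there is an additive $\tilde\ell$ that equals $\ell$ on the solutions and satisfies $\tilde\ell^2-\ell'\ge1$ everywhere.*

*(b) There are strictly positive product functions $F_1,F_2,F_3$ such that $F_1+F_2-F_3$ is everywhere within $1/2$ of $\ell^2-\ell'$.*

*Both constructions increase bit lengths only polynomially.*

*Proof.* Write $\ell=\sum_i\ell_i(x_i)$ and $\ell'=\sum_i\ell'_i(x_i)$. Let the integer $\Lambda\ge1$ bound both $\sum_i\max|\ell_i|$ and $\sum_i\max|\ell_i'|$.

(a) Let the integer $B$ bound all $|f_i|$, and put $\tilde\ell=\ell+3\Lambda\sum_i(B+1)^{i-1}f_i$. On a non-solution the sum is a non-zero integer. Then $|\tilde\ell|\ge2\Lambda$, so $\tilde\ell^2-\ell'\ge4\Lambda^2-\Lambda\ge 1$.

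(b) Put $u=\prod_i(1+\eta\ell_i)$ and $w=\prod_i(1+\eta^2\ell_i'/2)$. For $\eta\Lambda\le1/10$ we have
$$u+u^{-1}-2=(u-1)^2/u=\eta^2\ell^2+O(\eta^3\Lambda^3),\qquad 2w-2=\eta^2\ell'+O(\eta^4\Lambda^2).$$
Hence $\eta^{-2}(u+u^{-1}-2w)=\ell^2-\ell'+O(\eta\Lambda^3)$. Take $\eta$ to be a small rational constant times $\Lambda^{-3}$. ∎

### 3.2 A Lower Bound Criterion

**Definition 1.** Distributions $\mu_0,\mu_1$ on assignments form a *hard pair* for $F$ if $F\le3T^6$ on the support of $\mu_0$, and $F\ge T^8/2$ with probability at least $1/2$ under $\mu_1$. The *advantage* of a function $h$ is $|\mathbb E_{\mu_0}h-\mathbb E_{\mu_1}h|$. The advantage of a set is that of its indicator.

**Lemma 3.** *Let $t$ and $0<\delta\le1$ be constants. Let $0<F\le2^{\mathrm{poly}(m)}$ have a hard pair. Suppose that $C$ $\sqrt T$-approximates $F$ and is a sum of $J$ products of $t$ non-negative functions on disjoint variable sets. If all rectangles for the partitions of these products have advantage $O(T^{-\delta})$, then $J\ge T^\delta/\mathrm{poly}(m)$.*

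*Proof.* We may assume $J\le T/2^{t+4}$. Write each non-zero summand as $\lambda\prod_i h_i$ with $\max h_i=1$. Then $\lambda$ is the maximum of the summand, so $\lambda\le2^{\mathrm{poly}(m)}$.

Let $y$ satisfy $F(y)\ge T^8/2$. Some summand is at least $T^{7.5}/(2J)\ge2^{t+3}T^{6.5}$ at $y$. In particular each of its factors has $h_i(y)\ge1/\lambda$.

Consider the rectangle on which each $h_i$ lies in the same dyadic interval as $h_i(y)$. On it $C\ge8T^{6.5}$, so it misses the support of $\mu_0$. Its $\mu_1$-measure is therefore $O(T^{-\delta})$. At most $J\cdot\mathrm{poly}(m)$ rectangles arise in this way, and together they have $\mu_1$-measure at least $1/2$. ∎

## 4 A Hard Problem for Five Parties

### 4.1 Two Parties

Let $\mathbf a=(a_1,s_1,a_2,s_2)$ and $\mathbf b=(b_1,s_1',b_2,s_2')$ be tuples of integers, and put
$$G=a_1b_1+s_1+s_1',\qquad H=a_2b_2+s_2+s_2'.$$
Choose $a_i\in[T]$, $b_i\in[T^{10}]$, $s_i\in[T^{12}]$ and $g\in[D]$ uniformly and independently. Then choose the $s_i'$ so that $G=g$ and $H=g^2$; this gives $|s_i'|\le2T^{12}$. We call the resulting distribution $\mu_0$ when $D=T^3$ and $\mu_1$ when $D=T^4$.

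**Lemma 4.** *If $\alpha,\beta$ take values in $[-1,1]$, then $\alpha(\mathbf a)\beta(\mathbf b)$ has advantage $O(T^{-1/2})$.*

*Proof.* Set $\alpha$ and $\beta$ to zero outside the ranges above. For $a=(a_1,a_2)$ and $\xi\in[0,1]^2$, let $\hat\alpha_a(\xi)=\sum_{s\in\mathbb Z^2}\alpha(a,s)e(-\xi\cdot s)$, and define $\hat\beta_b$ likewise. Put $W_D(\xi)=\mathbb E_{g\in[D]}\,e(\xi_1g+\xi_2g^2)$. By Fourier inversion,
$$\mathbb E\,\alpha\beta=T^{-24}\int W_D(\xi)\;\mathbb E_{a,b}\Big[\hat\alpha_a(\xi)\hat\beta_b(\xi)\,e(-\xi_1a_1b_1-\xi_2a_2b_2)\Big]\,d\xi .$$
Let $N(\zeta)\le1$ be the operator norm of the kernel $e(-\zeta ab)$ on $[T]\times[T^{10}]$, with uniform probability measures on both sides. The kernel in the display is a tensor product and has norm $N(\xi_1)N(\xi_2)$. By Cauchy–Schwarz and Parseval, the advantage is at most
$$5\sup_\xi\,|W_{T^3}(\xi)-W_{T^4}(\xi)|\,N(\xi_1)N(\xi_2).$$

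Now $N(\zeta)^2$ is the largest eigenvalue of the $T\times T$ matrix with entries $T^{-1}\mathbb E_b\,e(\zeta(a'-a)b)$. Suppose $\|h\zeta\|\ge T^{-9}$ for all $h\in[T]$. Then by (1) the absolute row sums are at most $2/T$, so $N(\zeta)\le\sqrt{2/T}$.

It remains to treat the case in which both $\xi_i$ are within $T^{-9}$ of fractions with denominators at most $T$. For $g\le T^4$, the function $e(\xi_1g+\xi_2g^2)$ is then within $O(1/T)$ of a function of modulus one and period at most $T^2$. Both $W_{T^3}$ and $W_{T^4}$ are within $O(1/T)$ of the mean of that periodic function. ∎

### 4.2 Certifying Positivity

We add three parties whose task is to check that $H=G^2$. Fix a prime $P$ with $T^{100}\le P\le2T^{100}$. Let $u_i=(a_i,s_i,1)$ and $w_i=(b_i,1,s_i')$, and put
$$p=(u_1\otimes u_1,\;u_2),\qquad q=(w_1\otimes w_1,\;-w_2).$$
These vectors have 12 coordinates, are non-zero modulo $P$, and satisfy $\langle p,q\rangle=G^2-H$. In the following system, $R$ and $R'$ are $12\times12$ matrices and all congruences are modulo $P$.

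| Party $j$ | Holds | Checks | View $v_j$ |
|---|---|---|---|
| 1 | $\mathbf a,\tilde a,R,p'$ | $\tilde a\equiv a_2^2$, $\ p'\equiv Rp$ | $(\mathbf a,R)$ |
| 2 | $\mathbf b,\tilde b,R,q'$ | $\tilde b\equiv b_2^2$, $\ R^{\top}q'\equiv q$ | $(\mathbf b,R)$ |
| 3 | $p',R',p''$ | $p''\equiv R'p'$ | $(p',R')$ |
| 4 | $q',R',q''$ | $R'^{\top}q''\equiv q'$ | $(q',R')$ |
| 5 | $p'',q''$ | $\langle p'',q''\rangle\equiv0$ | $(p'',q'')$ |

Each party has its own copy of what it holds, and the system requires the copies to be equal. We call the ten numbers in $\mathbf a,\mathbf b,\tilde a,\tilde b$ *short*. Put
$$\ell=a_2+b_2,\qquad \ell'=\tilde a+\tilde b-2s_2-2s_2'-1 .$$

**Lemma 5.** *Fix a positive integer $q_0$ and let $m$ be large. Consider a solution with all numbers in $q_0^{-1}\mathbb Z$ and all short numbers at most $T^{23}$ in absolute value. Then $\ell^2-\ell'=2G^2+1$.*

*Proof.* Elements of $q_0^{-1}\mathbb Z$ have well-defined residues modulo $P$. The checks give $\langle p,q\rangle\equiv\langle p',q'\rangle\equiv\langle p'',q''\rangle\equiv0$. So $q_0^4(G^2-H)$ is a multiple of $P$ of size $O(T^{92})$, and thus $H=G^2$. In the same way $\tilde a=a_2^2$ and $\tilde b=b_2^2$. Hence $\ell^2-\ell'=2H+1=2G^2+1$. ∎

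We extend $\mu_0$ and $\mu_1$ to solutions. Choose $R,R'$ uniformly and independently in $\mathrm{GL}_{12}(\mathbb F_P)$, and set $\tilde a=a_2^2$ and $\tilde b=b_2^2$. The checks determine the remaining vectors, and we represent residues in $[0,P)$. Everything that party $j$ holds is then a function of $v_j$, and the short numbers are at most $T^{20}$ in absolute value. Since $G=g$, the two distributions form a hard pair for every function within $1/2$ of $\ell^2-\ell'$.

**Proposition 2.** *If $h_1,\dots,h_5$ take values in $[-1,1]$, then $\prod_jh_j(v_j)$ has advantage $O(T^{-1/32})$.*

*Proof.* Let $\Omega_{i,k}$ be the set of tuples $(y_1,\dots,y_i;z_1,\dots,z_k)$ in $\mathbb F_P^{12}$ in which the $y$'s are linearly independent, the $z$'s are linearly independent, and every $y$ is orthogonal to every $z$. We only use $i+k\le5$.

The action $(y,z)\mapsto(Ry,R^{-\top}z)$ of $\mathrm{GL}_{12}$ is transitive on $\Omega_{i,k}$, because the $y$'s extend to a basis whose dual basis contains the $z$'s.

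Suppose we sample such a tuple in any order, taking each vector uniformly among those orthogonal to the earlier vectors of the other kind. This procedure is invariant under the action and lands in $\Omega_{i,k}$ with probability $1-O(1/P)$. So it is within total variation distance $O(1/P)$ of the uniform distribution on $\Omega_{i,k}$, whatever the order. We write $\approx$ and $\lesssim$ for equality and inequality up to an additive $O(1/P)$.

For a function $f$ from orthogonal pairs to $[-1,1]$, define
$$\mathrm{cut}(f)=\max_{|\alpha|,|\beta|\le1}\big|\mathbb E_z\mathbb E_{y\perp z}\,f(y,z)\alpha(y)\beta(z)\big|,$$
$$\Psi(y,y')=\mathbb E_{z\perp y,y'}\,f(y,z)f(y',z),\qquad \Box(f)=\mathbb E_{y,y'}\Psi(y,y')^2 .$$
We need three estimates.

*(i) $\mathrm{cut}(f)^4\lesssim\Box(f)$.* Apply Cauchy–Schwarz in $z$ and change the order of sampling. For a maximizing $\alpha$ this gives $\mathrm{cut}(f)^2\lesssim\mathbb E_{y,y'}\alpha(y)\alpha(y')\Psi(y,y')\le\Box(f)^{1/2}$.

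*(ii) $\Box(f)^4\lesssim\mathrm{cut}(f)$.* We have $\Box(f)\approx\mathbb E_z\mathbb E_{y,y'\perp z}\Psi(y,y')f(y,z)f(y',z)$. For fixed $z$, the vectors $y,y'$ are independent. Jensen's inequality and two applications of Cauchy–Schwarz give
$$\Box(f)^4\lesssim\mathbb E_z\mathbb E_{y_1,\dots,y_4\perp z}\,\Psi(y_1,y_2)\Psi(y_1,y_4)\Psi(y_3,y_2)\Psi(y_3,y_4).$$
Sampling $z$ last, we may take the $y_i$ uniform and independent. For fixed $y_3,y_4$, the average has the form $\mathbb E\,\Psi(y_1,y_2)\alpha(y_1)\alpha'(y_2)$ with $|\alpha|,|\alpha'|\le1$. Up to $O(1/P)$ this equals
$$\mathbb E_z\big[\mathbb E_{y\perp z}f(y,z)\alpha(y)\big]\big[\mathbb E_{y\perp z}f(y,z)\alpha'(y)\big].$$
Taking the second bracket as $\beta(z)$ bounds it by $\mathrm{cut}(f)$.

*(iii) If $|h|\le1$ and $h^R(y,z)=h(Ry,R^{-\top}z)$, then $\mathbb E_R\,\Box(fh^R)\lesssim\Box(f)$.* Up to $O(1/P)$, $\Box(f)$ is the average over $\Omega_{2,2}$ of the product of the four values of $f$. By transitivity, $\mathbb E_R\,\Box(fh^R)\approx\Box(f)\Box(h)$, and $\Box(h)\le1$.

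Under both distributions, $(p',q')$ is uniform on $\Omega_{1,1}$. Define $f$ on $\Omega_{1,1}$ by
$$2f(y,z)=\mathbb E_{\mu_0}[h_1h_2\mid p'=y,q'=z]-\mathbb E_{\mu_1}[h_1h_2\mid p'=y,q'=z],$$
and set $f=0$ elsewhere. For fixed $R$ and any $\alpha,\beta$, the function $h_1\alpha(p')$ depends only on $\mathbf a$, and $h_2\beta(q')$ only on $\mathbf b$. Lemma 4 therefore gives $\mathrm{cut}(f)=O(T^{-1/2})$. By (ii), $\Box(f)=O(T^{-1/8})$.

Finally, the advantage of $\prod_jh_j$ equals
$$2\,\big|\mathbb E_{R'}\mathbb E_{(y,z)\in\Omega_{1,1}}\,f(y,z)\,h_5^{R'}(y,z)\,h_3(y,R')\,h_4(z,R')\big|\;\lesssim\;2\,\mathbb E_{R'}\,\mathrm{cut}(fh_5^{R'}).$$
By (i), Jensen's inequality and (iii), this is $O(T^{-1/32})$. ∎

## 5 Lower Bound for Decomposable Monotone AC

A circuit need not respect the division into five parties, and each of its summands may use a different partition. We therefore encode the system so that every partition into small parts faces the five-party problem.

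### 5.1 Registers

Given weights $\theta_1,\dots,\theta_N$, let the *digits* $d_i$ be independent and equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$. Write $X_U=\sum_{i\in U}\theta_id_i$. The next lemma is proved in the appendix.

**Lemma 6.** *For every $\sigma>0$ there is an integer $q_0$ such that, for every integer $\Theta\ge2$, there are weights $\theta_1,\dots,\theta_N\in[\Theta]$, with $N$ of order $\log\Theta$, that have the following property. For all $U\subseteq[N]$ with $|U|\ge\sigma N$ and all $w\equiv w'\pmod{q_0}$,*
$$\Pr[X_U=0]\ge\frac1{2N\Theta+1},\qquad \big|\Pr[X_U=w]-\Pr[X_U=w']\big|=O\Big(\frac{|w-w'|}{\Theta^2}\Big).$$
*The implied constants depend only on $\sigma$.*

In this section we take $\sigma=1/40$. A *register of capacity $W$*, where $T\le W\le2^{O(m)}$, consists of $N$ variables with domain $\{-1,0,1\}$, with the weights given by $\Theta=WT^2$. Its *value* is $X_{[N]}/q_0$. This value is an additive function, lies in $q_0^{-1}\mathbb Z$, and is at most $WT^3$ in absolute value.

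To *store* an integer $w$ with $|w|\le W$, we sample the digits conditioned on the value being $w$. Let $U$ contain at least $1/40$ of the digits. For any fixed digits outside $U$, the probabilities of the values $w$ and $0$ differ by $O(W/\Theta^2)$. This is $O(m/T^2)$ times $\Pr[X_{[N]}=0]$. So storing $w$ is possible, and:

**(R)** *The digits outside $U$ have a distribution within total variation distance $O(1/T)$ of one that does not depend on $w$.*

### 5.2 The Equations

Every number held by a party gets its own register. The capacity is $T^{20}$ for short numbers and $P$ for the others. Equality of copies is an additive equation after clearing denominators. A linear congruence is written as an additive equation, with a fresh register for the quotient. Capacities that we do not specify are large enough for the values to be stored. It remains to express products.

**Multipliers.** Let $M$ be a product of the first primes with $P^{2000}\le M\le P^{2001}$. By Chebyshev's estimate these primes are $O(m)$. For each prime $\lambda\mid M$, choose an integer $c_\lambda\in[M]$ that is $1$ modulo $\lambda$ and $0$ modulo the other primes.

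Fix a party $j$ and put $\sigma_j=2^{-j}$. A *multiplier* for $z\equiv xy\pmod P$ has one variable for each $\lambda$, called a *cell*, with values $(\alpha_\lambda,\beta_\lambda)\in\{0,\dots,\lambda-1\}^2$. It also has registers $A,B,Z$ of capacities
$$W_A=\lfloor M^{0.6\sigma_j}\rfloor,\qquad W_B=\lfloor M^{1-0.8\sigma_j}\rfloor,\qquad W_AW_B .$$
We impose
$$A\equiv\sum_\lambda c_\lambda\alpha_\lambda,\qquad B\equiv\sum_\lambda c_\lambda\beta_\lambda,\qquad Z\equiv\sum_\lambda c_\lambda\alpha_\lambda\beta_\lambda\pmod M,$$
$$A\equiv x,\qquad B\equiv y,\qquad Z\equiv z\pmod P.$$
All of these are additive, because a cell is a single variable. In any solution, $q_0^2(Z-AB)$ is a multiple of $M$ of size $O(T^6M^{1-0.2\sigma_j})$, which is less than $M$. So $Z=AB$ and $z\equiv xy$.

To *fill* a multiplier, choose $A\in[W_A]$ and $B\in[W_B]$ uniformly and independently subject to $A\equiv x$ and $B\equiv y\pmod P$. Put their residues in the cells and set $Z=AB$. Since $M^{0.05\sigma_j}\ge P^3$, we get:

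**(M)** *Let $M'\mid M$. If $M'\le M^{0.55\sigma_j}$, then $A\bmod M'$ is within total variation distance $O(1/T)$ of uniform. If $M'\le M^{1-0.9\sigma_j}$, the same holds for $B\bmod M'$.*

So a multiplier hides $y$ from most cells taken together, but hides $x$ only from small sets of cells. We compensate by using only random shares in the role of $x$.

**Shares.** With registers for intermediate results, the checks of a party become linear congruences and a constant number $g_0$ of congruences $z\equiv wy$. For each of the latter we introduce registers $x_{u,r}$, called *shares*, for $u\in[u_0]$ and $0\le r<64$. Here $u_0=2^{65}(g_0+2)$. We impose, modulo $P$,
$$y_{u,0}\equiv y,\qquad y_{u,r+1}\equiv x_{u,r}\,y_{u,r},\qquad z\equiv\sum_uy_{u,64},$$
$$y'_{u,0}\equiv1,\qquad y'_{u,r+1}\equiv x_{u,r}\,y'_{u,r},\qquad w\equiv\sum_uy'_{u,64}.$$
Each product is implemented by a multiplier with the share in the role of $x$. These congruences imply $w\equiv\sum_u\prod_rx_{u,r}$ and $z\equiv wy$.

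This completes the system. It has a constant number of registers, multipliers and equations. Its number of variables $n$ is of order $m$, and the domains have size $O(m^2)$. By Lemma 5, $\ell^2-\ell'\ge1$ on all solutions. Lemma 2 gives a 3-mixture $F\ge1/2$ that is within $1/2$ of $\ell^2-\ell'$ on the solutions. This is the function of Theorem 1.

We extend $\mu_0$ and $\mu_1$ to a hard pair for $F$. First sample the five views. Then, independently for each product, choose the shares uniformly in $\mathbb F_P$ subject to $\sum_u\prod_rx_{u,r}=w$. Finally fill the multipliers and store all values.

Let $x^j$ denote all shares of party $j$, and let $x^j_{-r}$ denote those whose second index is not $r$. A *cylinder product* is a function $\prod_rh_r(x^j_{-r})$ with $|h_r|\le1$. The following lemma is proved in the appendix.

**Lemma 7.** *Let $\nu$ be the density of $x^j$ given $v_j$, relative to the uniform distribution. For every function $\Gamma$ of $x^j$ with $|\Gamma|\le1$ and every $\tau\ge1$, there is a function $\tilde\Gamma$ with $|\tilde\Gamma|\le\tau$ such that all cylinder products $h$ satisfy*
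$$\big|\mathbb E\,(\nu\Gamma-\tilde\Gamma)h\big|\le1/\tau+O(1/P),$$
*where the expectation is over uniform $x^j$.*

### 5.3 Proof of Theorem 1

A *block*is the set of digits of one register or the set of cells of one multiplier. Within a block, digits have equal weights and cells have weights $\log\lambda/\log M$. Let $b$ be the number of blocks, and give each block total weight $1/b$. Apply Lemma 1 with a small constant $\varepsilon$, and fix one of the resulting partitions.

**Grouping the parts.** Assign each part at random to one of 64 *classes* $V_0,\dots,V_{63}$. The fraction of a given block that lands in a given class has mean $1/64$ and variance at most $b\varepsilon$. By Chebyshev's inequality and a union bound, if $\varepsilon$ is small enough, some assignment puts all these fractions between $0.9/64$ and $1.1/64$. We fix such an assignment.

For party $j$ define the *groups* and the *owner*
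$$U_{j,r}=\bigcup\{V_c:\lfloor c/2^{5-j}\rfloor=r\},\qquad O_j=U_{j,2}\cup U_{j,3}.$$
Thus $O_1,\dots,O_5$ consist of the classes numbered 32–63, 16–31, 8–15, 4–7 and 2–3. The following properties are immediate.

1. The owners are disjoint, and $O_j$ contains at least a $0.9\sigma_j>1/40$ fraction of every block.
2. Each $U_{j,r}$ contains at most a $0.55\sigma_j$ fraction of every block.
3. For $i<j$, the owner $O_j$ lies in a single group of party $i$, namely $U_{i,0}$ or $U_{i,1}$.

**What a class sees.** Given the views and the shares, we generate the assignment from an independent random seed. Consider a multiplier of party $j$ whose share has second index $r$. Draw the residues $\alpha_\lambda$ of its cells in $U_{j,r}$ uniformly from the seed. Do the same for the residues $\beta_\lambda$ of its cells outside $O_j$. Then use the seed to draw $A$ and $B$ from their conditional distributions.

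For each register of party $j$, draw the digits outside $O_j$ from the fixed distribution of (R), and then draw the rest conditionally. By (R), (M) and properties 1 and 2, this procedure changes $\mu_0$ and $\mu_1$ by $O(1/T)$ in total variation.

Now fix the seed. The variables of party $j$ in $O_j$ are functions of $(v_j,x^j)$. Those in another group $U_{j,r}$ are functions of $x^j_{-r}$. Indeed, the only ones there that can vary are cells of multipliers whose share has an index other than $r$, and such a cell depends only on that share.

**Removing the shares.** For $0\le j\le5$, a *$j$-test* is a product of 64 factors with values in $[-1,1]$, one for each class. The factor of $V_c$ may depend only on

- $v_i$, if $V_c\subseteq O_i$;
- $x^i$, if $i\le j$ and $V_c\subseteq O_i$;
- $x^i_{-r}$, if $i\le j$ and $V_c\subseteq U_{i,r}$.

For a fixed seed, the indicator of a rectangle is a 5-test. Let $\Delta_j$ be the supremum of the advantages of $j$-tests. Proposition 2 gives $\Delta_0=O(T^{-1/32})$.

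Take a $j$-test with $j\ge1$, and fix the views and the $x^i$ with $i<j$. Let $\Gamma$ be the product of the factors of the classes in $O_j$. The remaining factors form a cylinder product $h$ in $x^j$. The conditional expectation of the test is $\mathbb E\,\nu\Gamma h$, and we replace $\nu\Gamma$ by the function $\tilde\Gamma$ of Lemma 7.

We can choose $\tilde\Gamma$ depending only on $\nu$ and $\Gamma$. By property 3, these depend only on $v_j$ and, for each $i<j$, on a single $x^i_{-r}$ that is visible to every class in $O_j$. So $\tilde\Gamma/\tau$ is an admissible factor for one class of $O_j$.

After the replacement, $x^j$ is uniform and independent of everything else. For each fixed value of $x^j$, the function $(\tilde\Gamma/\tau)h$ is a $(j-1)$-test. Hence
$$\Delta_j\le\tau\Delta_{j-1}+2/\tau+O(1/P).$$
Taking $\tau=T^{2^{-5-j}}$ gives $\Delta_j=O(T^{-2^{-5-j}})$ by induction.

So every rectangle, for every partition given by Lemma 1, has advantage $O(T^{-1/1024})$. By Lemma 3, a decomposable monotone AC $C$ that $\sqrt T$-approximates $F$ satisfies $|C|^t\ge T^{1/1024}/\mathrm{poly}(m)$. Since $n=O(m)$, Theorem 1 follows. ∎

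## 6 Lower Bound for Structured AC on 0/1-Variables

The previous section uses that a circuit cannot split a cell. For structured circuits we can do without cells. All summands share one partition, so the hard pair may depend on that partition.

**Lemma 8.** *There are $0/1$-variables $y_1,\dots,y_r$ with $r=O(m\log^2m)$, divided among five parties, and a function*
$$Q=\Big(\alpha_0+\sum_i\alpha_iy_i\Big)^2-\beta_0-\sum_i\beta_iy_i\;\ge\;1$$
*with integer coefficients of $O(r)$ bits, such that the following holds. There is a pair of distributions that is hard for every function within $1/2$ of $Q$, and under which all rectangles for the five parties have advantage $O(T^{-1/32})$.*

*Proof.* Write the numbers of Section 4.2 in binary, with an offset for the signed ones. Each party verifies its congruences, and the bound $T^{20}$ on its short numbers, by a NAND circuit. With fast integer arithmetic (Schönhage and Strassen 1971), these circuits have size $O(m\log^2m)$.

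A gate $z=\mathrm{NAND}(x,y)$ is expressed by the equation $x+y+2z=2+w$, with a fresh $0/1$-variable $w$. Further equations say that the circuits accept and that copies agree bit by bit. This gives $O(r)$ equations whose values are bounded by a constant.

Lemma 5 and the construction in Lemma 2(a) give $Q$. Under $\mu_0$ and $\mu_1$, the variables of party $j$ are functions of $v_j$, so Proposition 2 applies. ∎

*Proof of Theorem 2.* Let $t$ be given by Lemma 1 for $\varepsilon=10^{-4}$, and put $\sigma=1/(4t^{19})$. Take $q_0$ and $\theta_1,\dots,\theta_N$ from Lemma 6, with $\Theta=2^{O(r)}$ so large that all $q_0|\alpha_i|$ and $q_0|\beta_i|$ are at most $\sqrt\Theta$. Put $k=\lceil\sigma N\rceil$. By Lemma 6, each $q_0\alpha_i$ and each $q_0\beta_i$ is a combination, with coefficients in $\{-1,0,1\}$, of the weights at any $k$ given indices.

We use $I=\lceil r/\sigma\rceil$ *rows*. Row $u$ has $0/1$-variables $\rho_u$ and $\rho_{u1},\dots,\rho_{ur}$, and a *leader* $w_u$. For each $v\in[N]$ it has a selector $s_{uv}$ and 18 variables $z_{uv}^{cdy}$, where $c,d\in\{-1,0,1\}$ and $y\in\{0,1\}$. The equations are
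$$\sum_u\rho_{ui}=1,\qquad\sum_i\rho_{ui}=\rho_u,\qquad\sum_{c,d,y}z_{uv}^{cdy}=s_{uv},\qquad\sum_vs_{uv}=k\rho_u,\qquad\sum_{v,c,d}z_{uv}^{cd1}=kw_u,$$
$$\sum_{v,c,d,y}c\,\theta_v\,z_{uv}^{cdy}=q_0\sum_i\alpha_i\rho_{ui},\qquad\sum_{v,c,d,y}d\,\theta_v\,z_{uv}^{cdy}=q_0\sum_i\beta_i\rho_{ui}.$$
Put
$$\ell=\alpha_0+q_0^{-1}\sum_{u,v,c,d}c\,\theta_vz_{uv}^{cd1},\qquad\ell'=\beta_0+q_0^{-1}\sum_{u,v,c,d}d\,\theta_vz_{uv}^{cd1}.$$

In a solution, each $i$ has its own row $u(i)$. Exactly $k$ of the $z$-variables of that row equal 1, and all of these have $y=w_{u(i)}$. In the unused rows, all $z$-variables are 0. Hence $\ell^2-\ell'=Q(w_{u(1)},\dots,w_{u(r)})\ge1$. Lemma 2 gives a 3-mixture $F\ge 1/2$ on $n=O(r^2)$ variables that is within $1/2$ of this value on the solutions.

Let $C$ be a structured monotone AC that $\sqrt T$-approximates $F$. Give weight 1 to each $z$-variable, weight $N$ to each leader and weight 0 to the other variables. Normalize these weights and apply Lemma 1.

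The *tile* $(u,v)$ consists of the 18 variables $z_{uv}^{cdy}$ and the leader $w_u$. Each part meets at most $19\varepsilon IN$ of the $IN$ tiles. The *pattern* of a tile is the list of the parts that contain its 19 variables.

We choose five patterns in turn, one for each party, on pairwise disjoint sets of parts. At each step the at most 76 parts already used meet fewer than half of the tiles. So some pattern that avoids them is shared by at least $2\sigma IN$ tiles. Then at least $\sigma I\ge r$ rows contain $k$ tiles with this pattern.

We can therefore give each $y_i$ its own row $u$, together with $k$ tiles in that row that have the pattern of the party of $y_i$. On these tiles choose coefficients with $\sum_v c_v\theta_v=q_0\alpha_i$ and $\sum_v d_v\theta_v=q_0\beta_i$. Set
$$w_u=z_{uv}^{c_vd_v1}=y_i,\qquad z_{uv}^{c_vd_v0}=1-y_i ,$$
and give all other variables the constant values that the equations then require.

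This maps every assignment $y$ to a solution with $\ell^2-\ell'=Q(y)$, and each part depends on the variables of at most one party. The images of the distributions of Lemma 8 are thus a hard pair for $F$, and all rectangles for our partition have advantage $O(T^{-1/32})$. Lemma 3 gives $|C|=2^{\Omega(m)}$. Since $n=O(m^2\log^4m)$, the theorem follows. ∎

## 7 Conclusion

We have shown that subtraction can be removed at linear cost from non-negative mixtures of two product distributions, but in general not at polynomial cost from mixtures of three. The lower bound holds for all decomposable monotone AC when domains have polynomial size, and for structured ones when variables are $0/1$-valued. The same threshold applies to the rank of value matrices. Our weights come from the probabilistic method, and the constants in the exponents are very small. Two natural strengthenings remain unproved.

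**Open Question 1.** Do positive 3-mixtures on $0/1$-variables need superpolynomial decomposable monotone AC when structuredness is not required?

**Open Question 2.** Do positive 3-mixtures need superpolynomial weakly decomposable monotone AC, in the sense of de Colnet and Mengel, when smoothness is not required?

## Appendix

*Proof of Lemma 1.* Suppose that the variables of $C$ have total weight $W>\varepsilon$. Call a node *heavy* if its variables weigh more than $2W/3$. Inputs are not heavy. Both successors of a heavy sum node are heavy, and at most one successor of a product node is.

Let $g$ range over the heavy product nodes without a heavy successor. Let $h(g)$ be the heavier successor of $g$; its weight lies in $(W/3,2W/3]$. Obtain a circuit $H_g$ from $C$ in three steps: delete the heavy nodes from which $g$ is unreachable, contract the sum nodes left with one successor, and replace $g$ by its other successor. Let $C_{h(g)}$ be the subcircuit below $h(g)$. Expanding along the heavy nodes gives
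$$C=\sum_gC_{h(g)}\cdot H_g .$$

Both factors are smooth, decomposable and monotone, and have size at most $|C|$. Their variable sets are complementary and weigh at most $2W/3$ each. If $C$ is structured, then $\mathit{var}(g)$ corresponds to the unique lowest heavy node of the v-tree. With ties broken consistently, the split then depends only on the v-tree, and the factors respect the restricted v-trees.

Recursing to depth $d=\lceil\log_{3/2}(1/\varepsilon)\rceil$ proves the lemma with $t=2^d$, where we allow empty parts. ∎

*Proof of Lemma 6.* The characteristic function of $X_U$ is $\varphi_U(\xi)=\prod_{i\in U}\cos^2(\pi\xi\theta_i)\ge0$. So $0$ is a most likely value of $X_U$, which gives the first claim.

Choose $k$ with $2k^{-1/2}\le4^{-1/\sigma}$, and put $q_0=k!$ and $N=\lceil2k\log_2\Theta\rceil$. Draw the weights uniformly and independently from $[\Theta]$. Let $\mathcal M$ be the set of $\xi\in[0,1]$ with $\|q_0\xi\|\ge kq_0/\Theta$.

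For $\xi\in\mathcal M$ and $h\in[k]$ we have $\|h\xi\|\ge k/\Theta$. The binomial expansion and (1) then give
$$\mathbb E_\theta\cos^{2k}(\pi\xi\theta)\le4^{-k}\binom{2k}{k}+\frac1{2k}\le4^{-1/\sigma}.$$
So the sum of $\int_{\mathcal M}\varphi_U^k$ over all $U$ with $|U|\ge\sigma N$ has expectation at most $2^{-N}$. Fix weights for which the sum is at most $2^{-N}$. By Hölder's inequality, $\int_{\mathcal M}\varphi_U\le\Theta^{-2}$ for each such $U$.

The complement of $\mathcal M$ has measure $O(1/\Theta)$. On it $|e(\xi w)-e(\xi w')|=O(|w-w'|/\Theta)$, because $q_0$ divides $w-w'$. Fourier inversion gives the second claim. ∎

*Proof of Lemma 7.* Let $\Phi(x^j)\in\mathbb F_P^{g_0}$ list the sums $\sum_u\prod_rx_{u,r}$ belonging to the $g_0$ products. Then $\nu$ is the normalized indicator of one fibre of $\Phi$.

For $\xi\ne0$ and a cylinder product $h$, the Cauchy–Schwarz argument of Babai, Nisan and Szegedy, applied once for each of the 64 indices, gives
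$$\big|\mathbb E\,e(\xi\cdot\Phi/P)\,h\big|^{2^{64}}\le\Pr[d_1\cdots d_{63}=0]^{u_0}\le(64/P)^{u_0},$$
where the $d_i$ are uniform in $\mathbb F_P$. By the choice of $u_0$, each such correlation is at most $P^{-g_0-2}$. Expanding the indicator into characters gives $|\mathbb E(\nu-1)h|=O(P^{-2})$.

Let $\mathcal H$ be the convex hull of the cylinder products. It is symmetric and closed under multiplication. For $h\in\mathcal H$ we therefore have
$$\mathbb E\,\nu\Gamma h\le(\mathbb E\,\nu h^2)^{1/2}\le(\mathbb E\,h^2)^{1/2}+O(1/P)=\max_{\mathbb Ef^2\le1}\mathbb E\,fh+O(1/P).$$
By the minimax theorem, a single $f$ with $\mathbb Ef^2\le1$ satisfies $|\mathbb E(\nu\Gamma-f)h|=O(1/P)$ for all $h\in\mathcal H$. Obtain $\tilde\Gamma$ by setting $f$ to zero wherever $|f|>\tau$. Then $\mathbb E|f-\tilde\Gamma|\le1/\tau$. ∎
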